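# Weight Decay Determines the Network: Generic Uniqueness in Deep Network Training and Its ADMM Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM methods for residual networks are known to converge to KKT points. It has not been known how many different networks can share the loss value that is reached, even at the global minimum. We prove that generically there is only one. We consider the squared loss with any weight decay $\lambda>0$ and any depth, width and sample size. For the residual network of Xu, Li and Xing with sigmoid, tanh or sine activation, distinct KKT points have distinct objective values for almost every dataset. This holds for the exact problem and for both of its splitting relaxations at any penalty. Up to the obvious symmetries, the same is true for sigmoid and tanh residual networks with two-layer blocks, and for fully connected networks, where the inputs may be arbitrary. In particular, each of these problems has a unique global minimizer up to symmetry, however overparameterized it is. The proof uses Ax's transcendence theorem to recover all the weights from the loss value.

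## I. Introduction

Residual connections [2] are a standard component of deep networks, and weight decay is their most common regularizer. Xu, Li and Xing [1] train such networks by serial and parallel ADMM algorithms, called RADMMs. Given inputs $X\in\mathbb R^{d\times n}$, labels $Y\in\mathbb R^{d_N\times n}$ and $L=N-1$ hidden layers, their models can be written as

$$
\begin{aligned}
\min\ F&=\tfrac12\|W_NV_L-Y\|^2+\tfrac\lambda2\sum_{i=1}^N\|W_i\|^2+\tfrac\mu2\sum_{i=1}^L\|R_i\|^2,\\
V_0&=X,\qquad V_i=V_{i-1}+\sigma(W_iV_{i-1})+R_i .
\end{aligned}\tag{1}
$$

The variables are the $W_i$ and $R_i$. We write $\mu=\infty$ for the exact training problem, in which $R_i=0$ and the last sum is absent. For finite $\mu$, problem (1) is obtained from either the two-splitting or the three-splitting relaxation of [1] by substituting the explicit equality constraints. The KKT points of both relaxations therefore correspond to the critical points of (1).

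We also treat the residual network with two-layer blocks of arbitrary hidden widths,

$$
\begin{aligned}
\min\ F&=\tfrac12\|W_NV_L-Y\|^2+\tfrac\lambda2\sum_{i=1}^N\|W_i\|^2+\tfrac\lambda2\sum_{i=1}^L\|B_i\|^2,\\
V_0&=X,\qquad V_i=V_{i-1}+B_i\,\sigma(W_iV_{i-1}),
\end{aligned}\tag{2}
$$

and the fully connected network with biases and arbitrary widths,

$$
\min\ F=\tfrac12\|W_N\hat Z_L-Y\|^2+\tfrac\lambda2\sum_{i=1}^N\|W_i\|^2,\qquad Z_0=X,\quad Z_i=\sigma(W_i\hat Z_{i-1}).\tag{3}
$$

Here $\hat Z$ is $Z$ with a row of ones appended.

The analysis in [1] shows that the iterates and the objective values of a run converge. It does not compare different runs. If two algorithms, or two initializations, reach the same loss, have they learned the same network? At the global minimum, this asks whether the training problem specifies a predictor at all. The usual tools do not decide the question.

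1. Differentiating the optimal value with respect to $Y$ shows that the fitted values of a global minimizer are unique for almost every $Y$. These are only $d_Nn$ numbers, and the network may have many more weights.
2. Identifiability theorems recover the weights from the function that a network computes. Here that function is observed only at the $n$ training inputs.
3. Kurdyka–Łojasiewicz and Morse properties are local, so they cannot compare distant critical points.

Our contributions are the following.

1. For (1) with any $\mu\in(0,\infty]$ and almost every $(X,Y)$, the objective is injective on the set of all critical points (Theorem 1).
2. For (2) and almost every $(X,Y)$, and for (3) with every $X$ and almost every $Y$, critical points of equal value differ only by the symmetries of the architecture (Theorems 2 and 3).
3. Training is therefore generically well posed. The optimal predictor and its hidden features are unique and stable, and the limit of a RADMM run is determined by its limiting objective value (Corollaries 1 and 2).

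Section II reviews earlier work, and Section III collects the algebraic tools. Sections IV and V treat residual and fully connected networks. Section VI gives the consequences for training, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

### A. Splitting Methods for Network Training

Taylor et al. [3] proposed ADMM training of feedforward networks. Zeng et al. proved convergence to critical points for block coordinate descent [4] and for ADMM [5]. Xu, Li and Xing [1] treated residual networks. Their three-splitting formulation makes the preactivations independent variables, and its KKT system is our starting point.

### B. Uniqueness of Trained Networks

Without regularization, the global minimizers of an overparameterized network typically form a manifold of positive dimension [6]. Bottman, Cooper and Lerario [7] asked when regularization makes critical points nondegenerate. That is a different, local question, and we do not use nondegeneracy. Cox [8] gave a general criterion for almost sure uniqueness of a minimizer. It assumes that derivatives with respect to the data separate competing points, which is the difficulty here.

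The closest results concern special models. Boursier and Flammarion [9] and Nakhleh, Shenouda and Nowak [10] proved uniqueness of minimum-norm predictors for certain shallow ReLU networks with one-dimensional inputs. Kamber and Parhi [11] proved generic uniqueness of the end-to-end minimizer for deep linear networks. Daudin and Delarue [12] proved generic uniqueness and stability for mean-field neural ODEs with entropic regularization. To our knowledge, no earlier theorem covers finite nonlinear networks of arbitrary depth and width with ordinary weight decay. Entezari et al. [13] conjectured that the solutions found by SGD lie in one basin after permuting neurons. Our results give an exact counterpart for global minimizers.

### C. Identifiability and Algebraic Methods

Sussmann [14] and Fefferman [15] identified tanh networks from their input–output maps; see [16] for recent work. Our Lemma 3(b) uses the classical argument of locating complex poles, as in [15].

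The transcendence results we use are due to Ax [17] and Kirby [18]. Applying Ax's theorem to generic real numbers through derivations follows Bays, Kirby and Wilkie [19]. The invariant in Proposition 1 is analogous to the Dehn invariant of a polyhedron [20]. The use of algebraically independent coordinates and of a degree modulo two in Proposition 2 is in the spirit of generic rigidity theory [21], [22].

## III. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Frobenius norm, $\odot$ for the entrywise product, and $\langle A,B\rangle=\operatorname{tr}(AB^T)$, without conjugation. The vectors $e_j$ are standard basis vectors. Put $s=1/\lambda$ and $t=1/\mu$, with $t=0$ for $\mu=\infty$ and for model (2).

The matrix of preactivations in layer $i$ is $U_i$. Its entry for neuron $a$ and sample $j$ is $u_{iaj}$. We set $Z_i=\sigma(U_i)$ and $D_i=\sigma'(U_i)$. A prime on any symbol other than $\sigma$ refers to a second critical point.

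Let $\kappa=1$ for the sigmoid and tanh, and $\kappa=\sqrt{-1}$ for the sine. Then $\sigma(u)$ and $\sigma'(u)$ are rational functions of $e^{\kappa u}$. In all three cases $\sigma'$ is even.

**Definition 1.** Two parameter vectors of (2) or (3) are *equivalent* if they become identical after the following operations:

- permuting the neurons of a hidden layer;
- for tanh, negating all incoming and outgoing weights of a neuron, including its bias;
- for tanh in (2), deleting neurons whose weights all vanish, and deleting blocks with no neuron left.

Each equivalence class is finite. Its members have the same objective value and compute the same function on $\mathbb R^d$.

### B. Derivations and Transcendence

A *derivation* is an additive map $\delta:\mathbb C\to\mathbb C$ with $\delta(zw)=z\,\delta w+w\,\delta z$. No continuity is required. It is *exponential* if $\delta e^z=e^z\delta z$ for all $z$.

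**Fact 1** (Kirby [18, Theorem 1.1]). *Let $A\subset\mathbb C$. Suppose that every exponential derivation vanishing on $A$ vanishes at $z$. Then $z$ is a coordinate of a solution, with nonsingular Jacobian, of a square system of equations built from the unknowns and from $A\cup\mathbb Z$ by addition, multiplication and exponentiation.*

**Fact 2** (Ax [17, Theorem 3]). *Let $\Delta$ be a finite set of derivations with common kernel $\mathcal C$. Let $z_1,\dots,z_k$ be $\mathbb Q$-linearly independent modulo $\mathcal C$, with $\delta e^{z_\nu}=e^{z_\nu}\delta z_\nu$ for all $\delta\in\Delta$. Then, for every finite tuple $\omega$,*

$$\operatorname{trdeg}_{\mathcal C}\mathcal C(z,e^z,\omega)\ \ge\ k+\operatorname{rank}\,(\delta z,\delta\omega)_{\delta\in\Delta}.$$

Ax states the case of empty $\omega$. The general case follows because an element that raises the rank is transcendental over the field generated by the preceding ones.

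**Definition 2.** A point $\omega\in\mathbb R^r$ is *generic* over a finite set $A\subset\mathbb R$ if there are exponential derivations $\partial_1,\dots,\partial_r$ that vanish on $A$ and for which $(\partial_p\omega_q)$ is the identity matrix. Their common kernel $\mathcal C$ is called the *constant field*.

The constant field contains $A$, $\sqrt{-1}$ and $\pi$, and it is closed under exponentiation.

**Lemma 1** (Proof in Appendix A). *Almost every $\omega\in\mathbb R^r$ is generic over $A$.*

For a derivation $\delta$ vanishing on $\mathcal C$, define

$$\rho_\delta(z)=\frac{\delta e^{\kappa z}}{\kappa e^{\kappa z}}-\delta z .$$

This map is $\mathbb Q$-linear and vanishes on $\mathcal C$. It vanishes identically when $\delta$ is exponential.

**Lemma 2** (Proof in Appendix A). *Let $\omega\in\mathbb R^r$ be generic. Let $u_1,\dots,u_m\in\mathbb R$ have $\mathbb Q$-span $\mathcal U$, and put $K=\mathcal C(e^{\kappa u_1},\dots,e^{\kappa u_m})$. Let $v\in\mathbb R^r$, and suppose that all $u_\nu$ and all coordinates of $\omega$ are algebraic over $K(v)$. Let $\eta_1,\dots,\eta_k\in\mathcal U$ be a basis of $\mathcal U$ modulo $\mathcal U\cap\mathcal C$.*

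*(a) The numbers $e^{\kappa\eta_1},\dots,e^{\kappa\eta_k},v_1,\dots,v_r$ are algebraically independent over $\mathcal C$. In particular, $v$ is algebraically independent over $K$.*

*(b) If $v=\omega$, then every $\mathbb Q$-linear map $\chi:\mathcal U\to\mathbb C$ vanishing on $\mathcal U\cap\mathcal C$ is the restriction of $\rho_\delta$, for some derivation $\delta$ vanishing on $\mathcal C(\omega)$.*

**Lemma 3** (Proof in Appendix A). *In the setting of Lemma 2, suppose that $\mathcal U\cap\mathcal C=\{0\}$.*

*(a) A polynomial identity over $\mathcal C$ among the numbers $\sigma(u_\nu),\sigma'(u_\nu)$ remains true when every $u_\nu$ is replaced by $\varphi(u_\nu)$, for any $\mathbb Q$-linear $\varphi:\mathcal U\to\mathbb R$.*

*(b) Let $f$ be $\sigma$ or $\sigma'$. For the sigmoid and tanh, $f$ may also be $\sigma^2$ or $\sigma\sigma'$. Suppose that $\sum_\nu c_\nu f(u_\nu)=0$ with $c_\nu\in\mathbb Q$. Fix $u\neq0$ and put $c_\pm=\sum_{u_\nu=\pm u}c_\nu$. Then the function $\zeta\mapsto c_+f(\zeta)+c_-f(-\zeta)$ is constant.*

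## IV. Residual Networks and Their Relaxations

### A. The KKT System with Frozen Activations

Let $\Lambda=W_NV_L-Y$. Let $P_i$ and $G_i$ be the backpropagated derivatives of $\frac12\|\Lambda\|^2$ with respect to $V_i$ and $U_i$. At a critical point of (1) or (2) we have

$$W_N=-s\Lambda V_L^T,\qquad P_L=W_N^T\Lambda,\qquad Y=-\Lambda(I+sV_L^TV_L),\tag{4}$$

and, for $i=L,\dots,1$,

$$
\begin{aligned}
B_i&=I\ \text{ in (1)},\qquad B_i=-sP_iZ_i^T\ \text{ in (2)},\\
V_{i-1}&=V_i-B_iZ_i+tP_i,\qquad G_i=D_i\odot(B_i^TP_i),\\
W_i&=-sG_iV_{i-1}^T,\qquad P_{i-1}=P_i+W_i^TG_i,\qquad U_i=W_iV_{i-1}.
\end{aligned}\tag{5}
$$

Moreover $X=V_0$, and $R_i=-tP_i$ in (1).

These equations can be read in two directions. Forwards, they give $W_i,P_i,B_i,V_i$ in turn, so

$$\text{a critical point is determined by } X,\ P_0,\ \Lambda \text{ and the matrices } U_i,\ G_i.\tag{6}$$

Backwards, regard the entries of $Z_i$ and $D_i$ as fixed numbers. Because the shortcut is the identity, (4) and (5) express every other quantity, including $X$, $Y$, $U_i$ and $F$, as a polynomial in $(V_L,\Lambda)$. We call these the *frozen polynomials* of the critical point.

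At $\Lambda=0$, the frozen $F$ and $U_i$ vanish. Also,

$$X=V_L-S+O(\|\Lambda\|^2),\tag{7}$$

where $S=\sum_iZ_i$ in (1) and $S=0$ in (2). Hence the frozen $X$ and $\Lambda$ are analytic local coordinates near $(V_L,\Lambda)=(S,0)$. We denote these coordinates by $(\tilde X,\tilde\Lambda)$. A polynomial $g$, expressed in them, is denoted by $\tilde g(\tilde X,\tilde\Lambda)$.

### B. Information Contained in the Objective Value

Let $\omega=(X,Y)$ be generic over $\{s,t\}$, and fix two critical points. Let $\mathcal U$ and $K$ be as in Lemma 2, formed from the preactivations of both points.

**Proposition 1** (Proof in Appendix B). *The hypotheses of Lemma 2 hold with $v=\omega$. Each of $(V_L,\Lambda)$ and $(V_L',\Lambda')$ is algebraically independent over $K$. If $F=F'$, then $\Lambda=\Lambda'$, $P_0=P_0'$, and*

$$\sum_{i,a,j}G_{iaj}\,\chi(u_{iaj})=\sum_{i,a,j}G'_{iaj}\,\chi(u'_{iaj})\tag{8}$$

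*for every $\mathbb Q$-linear $\chi:\mathcal U\to\mathbb C$ vanishing on $\mathcal U\cap\mathcal C$.*

Identity (8) supplies one equation for each independent preactivation. The number of equations thus grows with the network, which is what overcomes overparameterization.

To use (8), we must know the linear relations among the preactivations. The next result reduces this to a Taylor expansion, even if the critical points have large weights.

**Proposition 2** (Proof in Appendix C). *Suppose that $F=F'$. Let $g,g'$ be polynomials over $K\cap\mathbb R$ with $g(V_L,\Lambda)=g'(V_L',\Lambda')$. Then $\tilde g=\tilde g'$ near the origin, where each is formed with the frozen system of its own critical point. In particular, $\mathcal U\cap\mathcal C=\{0\}$.*

### C. Uniqueness Results

**Theorem 1** (Proof in Appendix D). *Let $\sigma$ be the sigmoid, tanh or sine. Let $N\ge2$, $d$, $d_N$, $n$, $\lambda>0$ and $\mu\in(0,\infty]$ be arbitrary. For almost every $(X,Y)$, two critical points of (1) with the same objective value are equal.*

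No symmetry appears in Theorem 1, because the shortcut ties each neuron to one input coordinate.

Some condition on $X$ is necessary. Take tanh, $N=2$, $d=d_N=n=1$, $X=0$ and $\mu<\infty$. Then

$$F=\tfrac12(W_2R_1-Y)^2+\tfrac\lambda2(W_1^2+W_2^2)+\tfrac\mu2R_1^2$$

has two global minimizers whenever $|Y|>\sqrt{\lambda\mu}$.

**Theorem 2** (Proof in Appendix E). *Let $\sigma$ be the sigmoid or tanh, and let the depth, the widths, $n$ and $\lambda>0$ be arbitrary. For almost every $(X,Y)$, two critical points of (2) with the same objective value are equivalent.*

## V. Fully Connected Networks

For model (3), put $\Lambda=W_N\hat Z_L-Y$ and $G_N=\Lambda$. Let $G_i$ again be the backpropagated derivative with respect to $U_i$. Write $\Gamma_i=\hat Z_i^T\hat Z_i$ and $H_i=G_i^TG_i$. A critical point satisfies

$$
\begin{aligned}
Y&=-\Lambda(I+s\Gamma_L),&W_i&=-sG_i\hat Z_{i-1}^T\quad(i\le N),\\
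G_i&=-sD_i\odot(Z_iH_{i+1}),&U_i&=-sG_i\Gamma_{i-1}\quad(i\le L).
\end{aligned}\tag{9}
$$

With the activations frozen, these are polynomials in $\Lambda$ alone. For this reason the inputs need not be generic.

**Theorem 3** (Proof in Appendix F). *Let $\sigma$ be the sigmoid or tanh, and let the depth, the widths, $n$, $\lambda>0$ and the input matrix $X$ be arbitrary. For almost every $Y$, two critical points of (3) with the same objective value are equivalent. The same holds for two critical points with the same fitted values.*

## VI. Consequences for Training

Call a dataset *regular* for one of the three problems if the conclusion of the corresponding theorem holds for it. For (1), "equivalent" means "equal".

**Corollary 1** (Well-posedness, proof in Appendix G). *Let $(X,Y)$ be regular.*

1. *The global minimizers form a single equivalence class. They agree on every test input.*
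2. *Let $(X^k,Y^k)\to(X,Y)$, and let $\Theta^k$ be parameters whose optimality gaps on $(X^k,Y^k)$ tend to zero. Then the distance from $\Theta^k$ to that class tends to zero.*

*For the sigmoid and tanh, the exceptional set in each theorem is contained in a closed null set.*

The last statement shows that regularity is not confined to transcendental data. In any box, the fraction of grid points that are exceptional tends to zero with the mesh size.

**Corollary 2** (RADMM limits, proof in Appendix G).

1. *Let the data be regular for (1) with a finite $\mu$. Consider two runs, on either relaxation of [1] with these $\lambda$ and $\mu$, that converge to KKT points. If their augmented Lagrangian values have the same limit, then their weights have the same limit.*
2. *Let the data be regular for (1) with $\mu=\infty$. As $\mu\to\infty$, the weights of the global minimizers of either relaxation converge to the unique minimizer of the exact problem.*

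Part 1 applies to the serial and parallel proximal RADMMs whenever the convergence results of [1, Theorems 1 and 3] hold.

## VII. Conclusion

For generic data, the value of the weight-decay objective at a critical point determines the network. We proved this for two residual architectures, for the splitting relaxations used by ADMM, and for fully connected networks, at every depth, width and sample size. Overparameterization therefore does not make the optimal predictor ambiguous in these models.

The results are qualitative. They give no lower bound on the gaps between critical values, and they do not say that an algorithm finds the global minimizer. The proofs use the squared loss, generic real labels, and activations that are rational in one exponential. Discrete labels and activations such as ReLU or GELU remain open.

## VIII. Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Suppose that $\omega$ is not generic. Then for some $p$, every exponential derivation vanishing on $A$ and on the other coordinates also vanishes at $\omega_p$. By Fact 1, $\omega_p$ is a coordinate of a nonsingular solution of a system whose parameters are $A$ and the other coordinates.

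There are countably many such systems. By the implicit function theorem, the nonsingular solutions of each lie on countably many graphs of holomorphic functions of the other coordinates. So the nongeneric points lie on countably many graphs of continuous functions, each of which is a null set. ∎

*Proof of Lemma 2.* Let $\mathbb F$ be the algebraic closure of $K(v)$ in $\mathbb C$. The fields $K$ and $\mathcal C(e^{\kappa\eta})$ have the same algebraic closure. Hence $\mathbb F$ is algebraic over $\mathcal C(e^{\kappa\eta},v)$, which has $k+r$ generators over $\mathcal C$.

The field $\mathbb F$ contains $\kappa\eta$, $e^{\kappa\eta}$ and $\omega$. Fact 2 with $\Delta=\{\partial_1,\dots,\partial_r\}$ gives $\operatorname{trdeg}_{\mathcal C}\mathbb F\ge k+r$. So equality holds and the generators are independent. This proves (a).

Now let $v=\omega$. By (a), for each $c\in\mathbb C^k$ there is a unique derivation $\delta:\mathbb F\to\mathbb C$ that vanishes on $\mathcal C(\omega)$ and satisfies $\delta e^{\kappa\eta_\nu}=c_\nu$. It extends to $\mathbb C$, since the characteristic is zero. The map $c\mapsto(\rho_\delta(\eta_\nu))_\nu$ is a linear endomorphism of $\mathbb C^k$.

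Suppose that $c\ne0$ lies in its kernel. Then $\delta e^{\kappa\eta_\nu}=e^{\kappa\eta_\nu}\delta(\kappa\eta_\nu)$ for all $\nu$, so $\delta\eta\neq0$, while $\delta\omega=0$. Fact 2 applies to $\{\partial_1,\dots,\partial_r,\delta\}$, whose common kernel is still $\mathcal C$. The rank is now $r+1$, so $\operatorname{trdeg}_{\mathcal C}\mathbb F\ge k+r+1$, a contradiction. The map is therefore bijective, which proves (b). ∎

*Proof of Lemma 3.* (a) Choose $\eta$ to be a $\mathbb Z$-basis of the additive group generated by the $u_\nu$. Each $\sigma(u_\nu)$ and $\sigma'(u_\nu)$ is a rational function of the numbers $e^{\kappa\eta_1},\dots,e^{\kappa\eta_k}$, which are independent by Lemma 2(a). The given identity is therefore an identity of rational functions. We may evaluate it at $e^{\kappa\varphi(\eta)}$, because $\sigma$ has no real poles.

(b) Applying (a) with $\varphi(u)=\zeta u$ gives $\sum_\nu c_\nu f(\zeta u_\nu)=0$ for all real $\zeta$. Group the terms by the value of $|u_\nu|$. For the sine, different groups have different frequencies, and the claim follows.

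For the sigmoid and tanh, the group belonging to $u>0$ is a polynomial in $\sigma(\zeta u)$. If it is not constant, it has the same complex poles as $\sigma(\zeta u)$. Among the nonconstant groups, the one with the largest $u$ has a pole strictly nearer to the origin than any pole of the others. This contradicts the vanishing of the sum. ∎

### B. Proof of Proposition 1

Let $K_1\subset K$ be generated over $\mathcal C$ by the exponentials belonging to the first critical point. By (4) and (5), its preactivations and $\omega$ are polynomials over $K_1$ in $(V_L,\Lambda)$. This tuple has the same length as $\omega$, so it is algebraically independent over $K_1$ by Lemma 2(a).

By (4) and (7), the frozen map $(V_L,\Lambda)\mapsto(X,Y)$ has a nonsingular Jacobian at $(0,0)$. Hence $\omega$ is a transcendence basis of $K_1(V_L,\Lambda)$ over $K_1$. So the preactivations are algebraic over $K_1(\omega)$.

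The same holds for the second point. Lemma 2 therefore applies to both points together with $v=\omega$, and $\omega$ is independent over $K$. Since $\omega$ has entries in $K(V_L,\Lambda)$, the tuple $(V_L,\Lambda)$ is independent over $K$. So is $(V_L',\Lambda')$.

Let $\delta$ be any derivation vanishing on $\mathcal C$. Since $\sigma$ is rational in $e^{\kappa u}$,

$$\delta\sigma(u)=\sigma'(u)\big(\delta u+\rho_\delta(u)\big).$$

All other operations in $F$ are polynomial. Thus $\delta F$ is given by the ordinary chain rule, with an additional increment $\rho_\delta(u)$ in each preactivation. The derivatives with respect to the parameters vanish at a critical point, which leaves

$$\delta F=\langle P_0,\delta X\rangle-\langle\Lambda,\delta Y\rangle+\sum_{i,a,j}G_{iaj}\,\rho_\delta(u_{iaj}).\tag{10}$$

If the numbers $F$ and $F'$ are equal, then $\delta F=\delta F'$. Taking $\delta=\partial_1,\dots,\partial_r$ gives $P_0=P_0'$ and $\Lambda=\Lambda'$. Taking $\delta$ from Lemma 2(b) gives (8). ∎

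### C. Proof of Proposition 2

Put $K_0=K\cap\mathbb R$ and $r=(d+d_N)n$. Let $\Pi:\mathbb C^r\to\mathbb C^{r+2}$ have as components the frozen polynomials $X,\Lambda,F$ and the polynomial $g$. Define $\Pi'$ in the same way. Both maps have coefficients in $K_0$. By Proposition 1, they take the same value at two points, each of which is algebraically independent over $K_0$.

*The images have the same closure.* A polynomial over $K_0$ vanishes on the image of $\Pi$ if and only if it vanishes at that common value. The same is true for $\Pi'$. Vanishing on either image is a system of linear conditions over $K_0$ on the coefficients of the polynomial. Hence the same complex polynomials vanish on the two images, and they have the same Zariski closure $\mathcal L$.

This variety is irreducible, and it has dimension $r$ by (7). Outside a proper subvariety $\mathcal L_0\subset\mathcal L$, every fiber of $\Pi'$ therefore has the same finite number $\nu$ of points. The preimages of $\mathcal L_0$ under $\Pi$ and $\Pi'$ are nowhere dense in $\mathbb R^r$. Over a real point of $\mathcal L\setminus\mathcal L_0$, the nonreal points of the fiber come in conjugate pairs. So the number of real points in that fiber is congruent to $\nu$ modulo two.

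*The number $\nu$ is odd.* Let $O'\subset\mathbb R^r$ be a neighborhood of $(S',0)$ on which the frozen $(X',\Lambda')$ are coordinates. On real points, the frozen $F'$ is a sum of squares. It bounds $\frac12\|\Lambda'\|^2$, as well as $\frac t2\|P_i'\|^2$ in (1) and $\frac\lambda2\|B_i'\|^2$ in (2). By (5), the difference $V_L'-X'-S'$ equals $-t\sum_iP_i'$ in (1) and $\sum_iB_i'Z_i'$ in (2). Hence

$$\|\Lambda'\|+\|V_L'-X'-S'\|\le C\sqrt{F'}\qquad\text{on }\mathbb R^r$$

for some constant $C$. For small $\epsilon>0$, the nonempty open set $\Omega'=\{\|X'\|+F'<\epsilon\}$ is thus contained in $O'$. Each point of $\Omega'$ is then the only real point of its fiber. So $\nu$ is odd.

*Conclusion.* Take a real point near $(S,0)$ with $\|X\|+F<\epsilon$ whose image under $\Pi$ avoids $\mathcal L_0$. Since $\nu$ is odd, that image has a real preimage under $\Pi'$. The preimage lies in $\Omega'$ and has the same coordinates $(\tilde X,\tilde\Lambda)$. Thus $\tilde g=\tilde g'$ on a dense subset of a neighborhood of the origin, and hence on the whole neighborhood.

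Finally, suppose that a rational combination of the preactivations of the two points equals $c\in\mathcal C$. Then $c\in K_0$, and the relation has the form $g=g'$. Evaluating $\tilde g=\tilde g'$ at $\tilde\Lambda=0$ gives $c=0$. ∎

### D. Proof of Theorem 1

By Lemma 1 we may assume that $(X,Y)$ is generic over $\{s,t\}$. Suppose that $F=F'$.

Fix a sample $j$, and substitute

$$\tilde X=xe_j^T,\qquad\tilde\Lambda=\sqrt\tau\,e_1e_j^T,\tag{11}$$

where $x\in\mathbb R^d$ and $\tau\ge0$ are small. By (4) and (5), all $\tilde P_i$ and $\tilde G_i$ vanish outside column $j$.

Let $S_i=Z_1+\dots+Z_i$, with columns $S_{i,l}$ and with $S_0=0$. Then $\tilde V_i=\tilde X+S_i+O(\tau)$ and $\tilde P_i=-s\tau(x+S_{L,j})e_j^T+O(\tau^2)$. Consequently,

$$
\begin{aligned}
\tilde G_{iaj}&=-s\tau\,\sigma'(u_{iaj})(x+S_{L,j})_a+O(\tau^2),\\
\tilde u_{ial}&=s^2\tau\,\sigma'(u_{iaj})(x+S_{L,j})_a\,\big\langle x+S_{i-1,j},\ \mathbf 1_{l=j}\,x+S_{i-1,l}\big\rangle+O(\tau^2).
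\end{aligned}\tag{12}
$$

*Step 1: nonvanishing.* Every $\sigma'(u_{iaj})$ is nonzero. For the sine, this holds because the zeros of the cosine lie in $\mathcal C\setminus\{0\}$, whereas $\mathcal U\cap\mathcal C=\{0\}$. By (12), the frozen polynomials $G_{iaj}$ and $u_{iaj}$ are nonzero. Their values at the critical point are then nonzero too, by the independence in Proposition 1.

*Step 2: linear relations.* Suppose that $\sum c_{iaj}u_{iaj}+\sum c'_{iaj}u'_{iaj}=0$ with rational coefficients. By Proposition 2, the same relation holds for the expansions (12). In the coefficient of $\tau$, only entries with $l=j$ have a cubic term in $x$, namely $s^2\sigma'(u_{iaj})x_a\|x\|^2$. Therefore

$$\sum_i\big(c_{iaj}\,\sigma'(u_{iaj})+c'_{iaj}\,\sigma'(u'_{iaj})\big)=0\qquad\text{for every }(a,j).\tag{13}$$

Apply this first to relations with two terms, using that $\sigma'$ is even and that its values here are nonzero. It shows that equal preactivations have the same position $(a,j)$, and that no two preactivations are opposite.

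For a general relation, (13) and Lemma 3(b) with $f=\sigma'$ now show that the coefficients attached to each value sum to zero. So the distinct values among the preactivations of the two points are linearly independent over $\mathbb Q$.

*Step 3: a value determines its layer.* The polynomial $(x+S_{L,j})_a\|x+S_{i-1,j}\|^2$ vanishes to order at least two at exactly one real point, namely $x=-S_{i-1,j}$. By (12) and Proposition 2, two equal preactivations therefore have the same vector $S_{i-1,j}$, whether they belong to one critical point or to both.

The vectors $S_{0,j},\dots,S_{L,j}$ are pairwise distinct. Otherwise a nonempty sum $\sum_k\sigma(u_{k1j})$ would vanish. Its arguments are nonzero and no two are opposite, so this would contradict Lemma 3(b) with $f=\sigma$. The same holds for the second point. In particular, no value occurs twice within one critical point.

*Step 4: matching.* By Step 2, we may choose $\chi$ equal to one at the value $u_{iaj}$ and to zero at all other preactivation values. Since $G_{iaj}\ne0$, identity (8) shows that there is an index $i'$ with

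$$u'_{i'aj}=u_{iaj},\qquad G'_{i'aj}=G_{iaj}.$$

Suppose inductively that $U_k=U_k'$ for all $k<i$. Then $S'_{i'-1,j}=S_{i-1,j}=S'_{i-1,j}$, so $i'=i$ by Step 3. Thus $U_i=U_i'$ and $G_i=G_i'$ for every $i$. By Proposition 1 and (6), the two critical points coincide. ∎

### E. Proof of Theorem 2

Again let the data be generic, and suppose that $F=F'$. Write $Z_{ia}$ for row $a$ of $Z_i$. Call a neuron *live* if this row is nonzero. By (5), all weights of any other neuron vanish. Such neurons occur only for tanh, and their preactivations are zero.

Substitute $\tilde\Lambda=e_1\xi^T$ with $\xi\in\mathbb R^n$ small, and let $\tilde X$ have columns $x_1,\dots,x_n$. Then $\tilde V_i=\tilde X+O(\|\xi\|^2)$ and $\tilde P_i=-s\tilde X\xi\xi^T+O(\|\xi\|^4)$. Since

$$G_i=-sD_i\odot(Z_iP_i^TP_i),\tag{14}$$

we obtain

$$
\begin{aligned}
\tilde G_{iaj}&=-s^3\|\tilde X\xi\|^2\,(Z_{ia}\xi)\,D_{iaj}\xi_j+O(\|\xi\|^6),\\
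\tilde u_{iaj}&=s^4\|\tilde X\xi\|^2\,(Z_{ia}\xi)\sum_lD_{ial}\,\xi_l\langle x_l,x_j\rangle+O(\|\xi\|^6).
\end{aligned}\tag{15}
$$

We need one more order under the substitution (11). Let $\gamma_{ij}=\sum_{k\le i}\|Z_ke_j\|^2$. Column $j$ of $\tilde V_i$ is $(1+s^2\tau\gamma_{ij})x+O(\tau^2)$, and its other columns are $O(\tau)$. Also $\tilde P_i=\tilde P_L+O(\tau^4)$. Hence $\tilde u_{ial}=O(\tau^3)$ for $l\neq j$, and

$$\tilde u_{iaj}=s^4\tau^2(\sigma\sigma')(u_{iaj})\,\|x\|^4\big(1+2s^2\tau\,\ell_{ij}\big)+O(\tau^4),\qquad \ell_{ij}:=\gamma_{Lj}+\gamma_{i-1,j}.\tag{16}$$

*Step 1: equal absolute values.* By (15) and Proposition 1, all entries $u_{iaj}$ and $G_{iaj}$ of a live neuron are nonzero. It follows that $\ell_{ij}$ is strictly increasing along the blocks that contain a live neuron.

Suppose that two preactivations of live neurons, from either critical point, agree up to sign, and that the first belongs to sample $j$. By Proposition 2, their leading terms in (15) agree up to the same sign. Cancel $\|\tilde X\xi\|^2$ and put $x_l=0$ for $l\ne j$. This shows that the second preactivation also belongs to sample $j$. Since $\sigma'$ is even, it also shows that the two rows of $Z$ agree up to the same sign. For the sigmoid, the sign must be positive. By (16), the two neurons have the same number $\ell_{ij}$.

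Say that two live neurons have the same *type* if their rows of preactivations agree up to sign. We have shown that the nonzero absolute values of preactivations correspond bijectively to pairs consisting of a type and a sample. Within one critical point, all neurons of one type lie in one block.

*Step 2: linear relations.* Take a rational relation among the preactivations. By Proposition 2, the coefficient of $\tau^2$ under (11) gives

$$\sum_{i,a}\big(c_{iaj}(\sigma\sigma')(u_{iaj})+c'_{iaj}(\sigma\sigma')(u'_{iaj})\big)=0\qquad\text{for every }j.$$

Apply Lemma 3(b). For tanh, $\sigma\sigma'$ is odd, so $c_+=c_-$. For the sigmoid, opposite values do not occur, so $c_+=c_-=0$. In both cases, the distinct nonzero absolute values are linearly independent over $\mathbb Q$.

*Step 3: matching.* Fix a type and a sample $j$. Let $m$ and $m'$ be the multiplicities of this type in the two critical points. By (14), the number $g=\operatorname{sgn}(u_{iaj})G_{iaj}$ is the same for all neurons of this type in the first point. Define $g'$ in the same way.

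Choose $\chi$ equal to one at the corresponding absolute value and to zero at the others. Then (8) reads $mg=m'g'$, where an absent type contributes zero. Since $g$ and $g'$ are nonzero when defined, the type occurs in both points. Apply Proposition 2 to this relation. By (15), $\tilde g$ and $\tilde g'$ have the same nonzero leading term. Hence $m=m'$, and then $g=g'$.

Every type thus occurs in both points with the same multiplicity and the same number $\ell_{i1}$. Delete the neurons that are not live, and then the empty blocks. Since $\ell_{i1}$ is strictly increasing, the remaining blocks correspond in order. After permutations and, for tanh, sign changes, we have $U_i=U_i'$ and $G_i=G_i'$ in every block. The reduced networks still satisfy (4) and (5), so they coincide by Proposition 1 and (6). ∎

### F. Proof of Theorem 3

Let $\omega=Y$ be generic over $s$ and the entries of $X$. Form $K$ and $\mathcal U$ from the hidden preactivations of two critical points. By (9), these preactivations lie in $K(Y)$, so Lemma 2 applies with $v=Y$. Hence $Y$, and therefore $\Lambda$, is algebraically independent over $K$.

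The calculation leading to (10) gives $\partial_pF=-\langle\Lambda,\partial_pY\rangle$. So equal objective values imply $\Lambda=\Lambda'$. This is the same as equality of the fitted values, and it is all that we use below.

Every $K$-linear relation among the quantities in (9) is now an identity of polynomials in $\Lambda$. Evaluation at $\Lambda=0$ gives $\mathcal U\cap\mathcal C=\{0\}$, so Lemma 3 applies. The first equation of (9) gives $\Gamma_L=\Gamma_L'$.

Restrict the polynomials to $\Lambda=e_1\xi^T$. Call a symmetric polynomial matrix $H$ *full* if, for all $m$ and $l$, the entry $H_{ml}$ is divisible by $\xi_m\xi_l$ and the quotient has a positive value $h_{ml}$ at $\xi=e_m$. The matrix $H_N=\xi\xi^T$ is full.

The entries $H_{ml}$, $m\le l$, of a full matrix are linearly independent over $K$. Indeed, evaluating a relation at $\xi=e_m$ removes its diagonal coefficients. Evaluating it at $\xi=e_m+\epsilon e_l$ for small $\epsilon\neq0$ then removes the others.

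We proceed by downward induction on $i$, starting from $i=L$. Assume that $G_{i+1}=G_{i+1}'$, that $\Gamma_i=\Gamma_i'$, and that $H=H_{i+1}$ is full. Drop the layer index from $U_i$, $Z_i$ and $D_i$, and write $\Gamma=\Gamma_{i-1}$.

*Step 1: factorization.* By (9),

$$u_{aj}=s^2\sum_{k,l}Z_{ak}H_{kl}D_{al}\Gamma_{lj}.$$

Introduce linear forms in indeterminates $T_1,\dots,T_n$:

$$\alpha_a=\sum_kZ_{ak}T_k,\qquad\beta_{aj}=\sum_lD_{al}\Gamma_{lj}T_l .$$

Since $H$ is full and common to both points, any $K$-linear relation among the $u_{aj}$ and $u'_{aj}$ also holds among the products $\alpha_a\beta_{aj}$ and $\alpha_a'\beta_{aj}'$.

We have $\beta_{aj}\neq0$, because $D_{aj}>0$ and $\Gamma_{jj}\ge1$. So a live neuron, meaning one with $\alpha_a\neq0$, has $u_{aj}\neq0$ for every $j$. Any other neuron has only zero preactivations, and this occurs only for tanh.

*Step 2: matching on one sample.* The $(1,1)$ entry of $\Gamma_i=\Gamma_i'$ gives $\sum_a\sigma(u_{a1})^2=\sum_a\sigma(u'_{a1})^2$. Apply Lemma 3(b) with $f=\sigma^2$. For tanh it gives $c_++c_-=0$. For the sigmoid, the polynomial $c_+z^2+c_-(1-z)^2$ must be constant, so $c_+=c_-=0$.

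After permuting the neurons of layer $i$ in the second point and, for tanh, changing signs, we may therefore assume that $u_{a1}=u'_{a1}$ for all $a$. These operations preserve the induction hypothesis.

*Step 3: matching on all samples.* Fix a live neuron $a$, and put $u=u_{a1}\neq0$. By Step 1, $\alpha_a\beta_{a1}=\alpha_a'\beta_{a1}'$. If $\alpha_a$ and $\alpha_a'$ are proportional, then they are equal, because both have first coefficient $\sigma(u)\neq0$. The two rows of preactivations then agree, since $\sigma$ is injective.

Otherwise, unique factorization shows that $\beta_{a1}$ is proportional to $\alpha_a'$ and that $\beta_{a1}'$ is proportional to $\alpha_a$. For every $l$ this gives

$$Z'_{al}D_{a1}\Gamma_{11}=Z'_{a1}D_{al}\Gamma_{l1},$$

together with the identity obtained by exchanging the two points. Apply Lemma 3(a) with any $\varphi$ such that $\varphi(u)=0$. After the substitution, the entries of $\Gamma$ and $\Gamma'$ are bounded independently of $\varphi$, and their diagonal entries are at least one. So, for a constant $C$ independent of $\varphi$,

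$$|\sigma(\varphi(u'_{al}))|\le C\,\sigma(0)\,\sigma'(\varphi(u_{al})),\qquad|\sigma(\varphi(u_{al}))|\le C\,\sigma(0)\,\sigma'(\varphi(u'_{al})).$$

These inequalities force $\varphi(u_{al})=\varphi(u'_{al})=0$. For tanh, this is immediate from $\sigma(0)=0$. For the sigmoid, add each inequality for $\zeta\varphi$ to the same inequality for $-\zeta\varphi$. The left-hand sides sum to one, and the claim follows on letting $\zeta\to\infty$.

Since $\varphi$ was arbitrary, $u_{al}=cu$ for some $c\in\mathbb Q$. By Step 1, $\beta_{al}=c\beta_{a1}$. Hence $\Gamma(e_l-ce_1)=0$, and so $\hat Z_{i-1}(e_l-ce_1)=0$. The row of ones gives $c=1$. Thus $u_{al}=u$, and in the same way $u'_{al}=u$. The rows agree in this case too.

*Step 4: the next layer.* We now have $U_i=U_i'$, and so $G_i=G_i'$ by (9). If layer $i$ has no live neuron, then $G_i=0$. By (9), all earlier $G_k$ and $U_k$ vanish at both points, and the induction ends.

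Otherwise, every column of $Z$ is nonzero by Step 1. The entry $(G_i)_{al}$ is divisible by $\xi_l$, and the quotient at $\xi=e_m$ equals $-sD_{al}Z_{am}h_{ml}$. So $(H_i)_{ml}$ is divisible by $\xi_m\xi_l$, and the quotient at $e_m$ equals

$$s^2h_{mm}h_{ml}\sum_aD_{am}D_{al}Z_{am}^2>0 .$$

Thus $H_i$ is full. Finally, $U_i=U_i'$ gives $G_i(\Gamma_{i-1}-\Gamma_{i-1}')=0$. At $\xi=e_m$, column $m$ is the only nonzero column of $G_i$, so row $m$ of $\Gamma_{i-1}-\Gamma'_{i-1}$ vanishes. Hence $\Gamma_{i-1}=\Gamma_{i-1}'$, which completes the induction step.

After the symmetries have been applied, all $G_i$ and $Z_i$ agree. By (9), so do all the weights. ∎

### G. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The objective is continuous and coercive, so it has global minimizers. They are critical points of equal value, which proves part 1.

In part 2, the objective values are bounded, so the regularizer bounds $\Theta^k$. By joint continuity in the data and the parameters, every cluster point is a global minimizer for $(X,Y)$.

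For the sigmoid and tanh, the exceptional set is first-order definable in the real exponential field, which is o-minimal [23]. A definable null set has dimension smaller than that of the ambient space. Its closure has the same dimension and is therefore null. ∎

*Proof of Corollary 2.* At a KKT point of either relaxation, the equality constraints hold, so the augmented Lagrangian equals the objective of (1). Part 1 follows from regularity.

For part 2, the optimal value of the relaxation is at most the optimal value $F^*$ of the exact problem. Its minimizers therefore satisfy $\sum_i\|W_i\|^2\le2F^*/\lambda$ and $\sum_i\|R_i\|^2\le2F^*/\mu$. As $\mu\to\infty$, every cluster point of the weights has exact objective value at most $F^*$. It is thus the unique minimizer. ∎
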